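# Sparse Deep Learning without Overconfidence: Coverage of Uncorrected Credible Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Bayesian deep networks estimate smooth functions well, but it has not been known whether the uncertainty they report is large enough. We study the ordinary posterior of a ReLU network with a mixture Gaussian prior on its weights and a hyperprior on its depth $H$, each connection being active with probability $n^{-\tau H}$. For small $\tau$ we prove a guarantee that is uniform over a Hölder ball. A credible ball of high credibility, enlarged by a factor arbitrarily close to one, contains the true function with high probability, unless the estimation error is already an arbitrarily small fraction of the minimax rate. Its radius has the minimax order and adapts to the smoothness and to the relevant variables. No identifiability or self-similarity condition is imposed. For large $\tau$, the posterior variance understates the error. The proof shows that a network which underfits can be repaired at a small prior cost, and that a posterior which does not underfit cannot be overconfident.

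## 1 Introduction

A deep neural network (DNN) supports statistical inference only if its error bars can be trusted. For a Bayesian DNN this raises a basic question: *is the spread of the posterior at least as large as the error of its center?* Posterior contraction bounds both quantities from above and does not compare them.

Sparse deep learning was proposed as an answer. Polson and Ročková (2018) and Sun, Song and Liang (2022) proved contraction for sparse DNNs, and Wang and Ročková (2020) obtained Bernstein–von Mises theorems for smooth functionals. Sun, Xiong and Liang (2021) argued that the mixture Gaussian prior makes a DNN immune to miscalibration. Their theorem assumes that the posterior recovers the structure and weights of one approximating network, and its target is the output of that network. The approximation error is thus left outside the error bars. In nonparametric problems, this error is a main reason why credible sets fail.

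Coverage of the regression function itself has required other devices. For series priors, Szabó, van der Vaart and van Zanten (2015) and Rousseau and Szabó (2020) restrict the truth by a polished tail condition and inflate the radius. Franssen and Szabó (2022) split the sample and put a prior on the last layer only. The closest work is Ohn (2026), which constructs honest adaptive balls from a DNN posterior under a condition called complexity polish. It adds a complexity term to the squared radius, or a Gaussian perturbation to the prior, and then inflates by a constant. As that paper points out, no lower bound on the spread of a DNN posterior was known, and no deterministic inflation of the uncorrected ball had been shown to suffice.

We obtain such a lower bound for the mixture Gaussian prior, with a constant arbitrarily close to one. The contributions are as follows.

- Uncorrected credible balls satisfy a coverage guarantee at **every** function in a Hölder ball (Theorem 2.1). The guarantee also holds on any fixed dyadic subcube of the input space.
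- The sparsity exponent $\tau$, which the contraction theory leaves arbitrary, governs calibration. The posterior variance dominates the squared error when $\tau$ is small, and fails to do so when $\tau$ is large (Theorem 2.2).
- We introduce a proof method, network repair, that needs no knowledge of which networks the posterior selects.

Section 2 states the results. Section 3 describes network repair, and Section 4 concludes. All proofs are in the appendix.

## 2 Calibration Theory for Sparse Deep Learning

### 2.1 Model, prior and posterior contraction

We observe $D_n=(x_i,y_i)_{i\le n}$ with $y_i=\mu^*(x_i)+\xi_i$. Let $f=\mu(\beta,\cdot)$ be a fully connected ReLU network with $H-1$ hidden layers of width $n$ and a linear output. Biases are counted as weights. We make three assumptions.

**A.1** The inputs are i.i.d. with a continuous, strictly positive density on $[0,1]^p$, where $p$ is fixed. The errors are i.i.d. $N(0,1)$ and independent of the inputs.

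**A.2** The function $\mu^*$ belongs to the class $\mathcal F$ of functions that depend on $d$ of the $p$ coordinates and have Hölder norm of order $\nu$ at most $B$. Here $\nu,B>0$ and $1\le d\le p$.

**A.3** The depth has prior $\pi(H)\propto e^{-H^4}$ on $H\ge H_0=\lceil\log^2n\rceil$. Given $H$, the weights are independent with law

$$\lambda_HN(0,n^2)+(1-\lambda_H)N(0,\sigma_{0,H}^2),\qquad \lambda_H=n^{-\tau H},\qquad 0\le\sigma_{0,H}\le n^{-6H}.\tag{1}$$

The exponent $\tau$ is a positive constant, or more generally a bounded sequence with $\tau\ge1/\log n$.

The prior (1) has the form and scaling used by Sun, Xiong and Liang (2021), with the depth made random. It does not involve $\nu$, $B$, $d$ or the relevant coordinates.

Write $\Pi=\pi(\cdot\mid D_n)$, let $\Pi[\cdot]$ denote posterior expectation, and put $\hat\mu=\Pi[f]$. Fix a dyadic cube $U\subseteq[0,1]^p$; the main case is $U=[0,1]^p$. Define

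$$\|h\|_U^2=\frac1n\sum_{x_i\in U}h(x_i)^2,\qquad \hat V_U=\Pi\big[\|f-\hat\mu\|_U^2\big].$$

The credible radius $\hat\rho_U(\alpha)$ is the smallest $\rho$ with $\Pi(\|f-\hat\mu\|_U>\rho)\le\alpha$. The minimax rate and the effective dimension are

$$\epsilon_n=n^{-\nu/(2\nu+d)},\qquad N=n\epsilon_n^2 .$$

Constants $C,c$ never depend on $n$, $\tau$, $\alpha$ or $\mu^*\in\mathcal F$. All $o(\cdot)$ terms are uniform over $\mathcal F$.

**Lemma 2.1.** *Suppose A.1–A.3 hold with $\tau\le1$. Then $\sup_{\mathcal F}E\hat V_U\le C\epsilon_n^2/\tau$ for large $n$, and*

$$\sup_{\mu^*\in\mathcal F}P\Big(\|\hat\mu-\mu^*\|_U+\hat\rho_U(1/n)>C\epsilon_n/\sqrt\tau\Big)\to0 .$$

For constant $\tau$, the radius therefore has at most the minimax order on every class $\mathcal F$, with no logarithmic factor.

### 2.2 Coverage of credible balls

**Theorem 2.1.** *There is a universal function $\eta$, with $\eta(\alpha)\to0$ as $\alpha\to0$, for which the following holds under A.1–A.3. For every $\delta\in(0,1)$ there are $\tau_0>0$ and $C$ such that, for $\tau\le\tau_0$ and $1/n\le\alpha<1/2$,*

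$$\sup_{\mu^*\in\mathcal F}P\Big(\|\hat\mu-\mu^*\|_U>\max\{(1+\delta)\hat\rho_U(\alpha),\ \delta\epsilon_n\}\Big)\le\frac{C\eta(\alpha)}{\tau}+o(1).\tag{2}$$

With constant $\tau$, any target confidence is reached at a fixed credibility level. The right side of (2) vanishes if $\alpha_n\to0$, however slowly.

The threshold $\tau_0$ depends on $\delta$, $\mathcal F$, $U$ and the input density, but no tuning is needed. Given $\alpha_n\to0$, take $\tau_n=\max\{\eta(\alpha_n)^{1/2},1/\log n\}$. For this single prior, the left side of (2) tends to zero for all $\delta$, $\mathcal F$ and $U$. The bound on the radius then loses the slowly growing factor $\tau_n^{-1/2}$.

Some exception such as the term $\delta\epsilon_n$ is necessary, because honest balls cannot adapt over all smoothness levels (Cai and Low, 2006; Bull and Nickl, 2013). Earlier results remove a set of truths. Theorem 2.1 keeps all truths and identifies the only way in which the ball can miss: the estimate must be far more accurate than the minimax rate. For typical functions this does not happen.

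**Corollary 2.1.** *Let $\nu$ be non-integer, let $U=[0,1]^p$, and let $z$ consist of $d$ coordinates of $x$. Let $\mu_0(z)$ be any $\nu$-Hölder function, and let $\phi\ne0$ be smooth and supported in $(0,1)^d$ with $|\phi|\le1$. For independent uniform signs $s_{jk}$, put*

$$\mu^*(x)=\mu_0(z)+\sum_{j\ge0}2^{-j\nu}\sum_{k\in\{0,\dots,2^j-1\}^d}s_{jk}\,\phi(2^jz-k).$$

*Let $\delta>0$, let $\tau$ be a sufficiently small constant, and let $1/n\le\alpha_n\to0$. Then, for almost every choice of signs,*

$$P_{\mu^*}\big(\|\hat\mu-\mu^*\|_U\le(1+\delta)\hat\rho_U(\alpha_n)\big)\to1 .$$

### 2.3 Calibration of the posterior variance

The quantity $\hat V_U$ adds up the pointwise posterior variances of the predictions in $U$. The next theorem compares it with the actual squared errors of those predictions.

**Theorem 2.2.** *Suppose A.1–A.3 hold.*

*(i) For every $\delta>0$ there is $\tau_0>0$ such that, for $\tau\le\tau_0$, all large $n$ and all $\mu^*\in\mathcal F$,*

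$$E\|\hat\mu-\mu^*\|_U^2\le(1+\delta)E\hat V_U+\delta\epsilon_n^2 .$$

*(ii) Let $\tau\ge1$ and $c_1>0$ be constants, and let $U=[0,1]^p$. Every $\mu^*\in\mathcal F$ with $E\|\hat\mu-\mu^*\|_U^2\ge c_1\epsilon_n^2$ satisfies*

$$\frac{E\hat V_U}{E\hat V_U+E\|\hat\mu-\mu^*\|_U^2}\le\frac{C}{\sqrt{c_1}}\ \tau^{-d/(4\nu+2d)}+o(1).$$

Almost every function in Corollary 2.1 meets the condition of part (ii), with $c_1$ independent of $\tau$. Sparsity alone therefore does not give calibration. A large constant $\tau$ makes the reported variance an arbitrarily small fraction of the squared error.

## 3 Network Repair

Let $|h|^2=\sum_{i\le n}h(x_i)^2$, with inner product $\langle\cdot,\cdot\rangle$. A subscript $U$ restricts a sum to $x_i\in U$. Put

$$g=f-\mu^*,\qquad \ell(f)=\langle\xi,g\rangle-\tfrac12|g|^2,\qquad Z=\int e^{\ell(f)}\,d\pi .$$

Thus $\ell(f)<0$ means that $f$ underfits: its training error exceeds that of the truth.

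We show that a network which underfits can be extended to a better one at a small prior cost. A related principle, that loss minimizers cannot be improved by simple post-processing, was used by Błasiok et al. (2023) for the calibration of class probabilities. Here the extension must be random, and it must supply on the order of $N$ random bits.

### 3.1 The prior cost of a repair

Let $z$ denote the relevant coordinates of $x$. Fix a level $J$ with $2^{Jd}=O(N)$ and a constant $b$ that is a power of two. Attach an independent uniform label in $\{0,1\}^b$ to every dyadic cube of $[0,1)^d$ of level at most $J$. Write $\omega$ for the collection of labels.

**Definition 3.1.** A *repair* is a ReLU network with $O(\log n)$ layers, $(\log n)^{O(1)}$ units and weights bounded by $n$. Its inputs are $x$, the first $m=2\lceil\log_2n\rceil$ binary digits of each coordinate of $x$, and the labels of the cubes containing $z$. Its outputs are a point $T\in[0,1]^p$ and numbers $a^-\le a^+$ and $S$ in $[-n,n]$. The repaired function is

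$$f^\omega(x)=S+\min\{\max\{f(T),a^-\},a^+\}.$$

A repair calls $f$ only once. A second call would require a precise copy of all its weights, which is expensive under an independent prior.

Let $r$ be the number of weights drawn from the slab $N(0,n^2)$. Let $\mathcal S(Q)$ be the set of networks with $H^4+r\tau H\log n\le Q$, slab weights bounded by $n^2$, and spike weights bounded by $n^{-5H}$. Call the design *regular* if no coordinate of $2^jx_i$, for $i\le n$ and $1\le j\le m$, is within $n^{-2}$ of an integer. This has probability $1-O(\log n/n)$.

**Lemma 3.1.** *Let $Q=O(N)$. Assign a repair to each network in $\mathcal S(Q)$, measurably and possibly depending on the data. If the design is regular and $|\xi|\le n$, then*

$$\int_{\mathcal S(Q)}E_\omega e^{\ell(f^\omega)}\,d\pi\le Z\exp\Big\{C(\sqrt\tau+\tau)\,b2^{Jd}+C(\sqrt\tau+\tau^2)Q+o(N)\Big\},$$

*where $C$ depends only on $\nu$ and $d$.*

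The labels are read from the digits of random weights by bit extraction (Bartlett, Maiorov and Meir, 1998; Yarotsky, 2018). The prior charges for each connection, while its digits come at no further cost. For small $\tau$, one connection yields many more bits than it costs.

### 3.2 The posterior does not underfit

**Theorem 3.1.** *Suppose A.1–A.3 hold. For every $\delta>0$ there are $\tau_0,c>0$ such that, for $\tau\le\tau_0$ and uniformly over $\mathcal F$, with probability $1-O(n^{-c})$,*

$$\Pi\big(\ell_U(f)<-\delta(N+|g|_U^2)\big)\le e^{-cN}.$$

The proof partitions $U$ into about $N$ cells and uses two repairs.

1. If the cell averages of the residuals are too large, add a small random constant on each cell.
2. Otherwise, the poor fit comes from variation within cells or from a few exceptional cells. Evaluate $f$ at a random point of the cell, independently on each of many subcells. This gives unbiased estimates of the cell average, and their noise is nearly invisible to the marginal likelihood.

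### 3.3 From fit to coverage

The last step holds for every prior. Part (i) below is a consequence of Stein's (1981) identity, in the spirit of the loss estimates of Lu and Berger (1989). Part (ii) needs more, because the posterior may be multimodal and its variance need not concentrate. We perturb the noise by a short Ornstein–Uhlenbeck flow, a device from the theory of disorder chaos (Chatterjee, 2014).

**Lemma 3.2.** *Let $\pi_0$ be a probability measure on $\{|g|\le R\}$ in a Euclidean space, with $R\ge1$. Let $\xi$ be standard normal, $\ell=\langle\xi,g\rangle-|g|^2/2$ and $d\Pi\propto e^\ell d\pi_0$. Write $\hat g=\Pi[g]$ and $v=\Pi[|g-\hat g|^2]$, and let $\rho$ be the smallest radius with $\Pi(|g-\hat g|>\rho)\le\alpha$. For $\delta\in(0,1/4)$ and $s\ge0$, put $\zeta=P(\Pi[-2\ell-\delta|g|^2]>s)$. Then:*

*(i) $(1-\delta)E|\hat g|^2\le(1+\delta)Ev+s+C\sqrt\zeta R^2$.*

*(ii) If $\log(1/\alpha)\le R^2$,*

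$$E\big((1-2\delta)|\hat g|^2-(1+2\delta)\rho^2-s\big)_+\le\big(\eta_0(\alpha)+C\sqrt\zeta\big)R^2 .$$

*Here $C$ and $\eta_0$ are universal, and $\eta_0(\alpha)\to0$ as $\alpha\to0$.*

## 4 Conclusion

When the penalty per connection is a small multiple of $H\log n$, the ordinary posterior of a sparse DNN accounts for its own approximation error. Its spread dominates its error at every function in a Hölder ball, up to an arbitrarily small fraction of the minimax rate.

The results use empirical norms and a known noise variance. They concern regions rather than a single test point, and they do not cover the general compositional classes of Ohn (2026). They exclude overconfidence but allow the posterior to be conservative. Our function $\eta$ decays very slowly, so we do not claim that a 95% ball has 95% coverage. Finally, the results concern the exact posterior and give no bound on the time needed to sample it.

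## A Supplementary Material

Throughout, $n$ is sufficiently large.

### A.1 Preliminaries

**Perturbation of weights.** Take two networks of depth $H$ whose weights are bounded by $n^2$ and differ by at most $n^{-5H}$. Activations in layer $h$ are bounded by $(n^2(n+1))^h$. Changing one layer at a time gives

$$\|f-f'\|_\infty\le n^{-5H}H\,(n^2(n+1))^H\le n^{-H}.\tag{3}$$

**Prior mass.** A network has $K_H\le2Hn^2$ weights. Since $\tau H\ge\sqrt H$, we have $K_H\sqrt{\lambda_H}\le1/2$. Hence $(1-\lambda_H)^{K_H}\ge1/2$ and $(1+\sqrt{\lambda_H})^{K_H}\le2$. The second inequality gives $\int e^{(H^4+r\tau H\log n)/2}d\pi\le e^{H_0^4}$. By Markov's inequality and Gaussian tail bounds,

$$\pi(\mathcal S(Q)^c)\le e^{H_0^4-Q/2}+e^{-n}\quad(Q\le n),\qquad \pi(\mathcal S(H_0^4))\ge1/8 .\tag{4}$$

Networks in $\mathcal S(H_0^4)$ have no slab weights, so they satisfy $|f|\le1$ by (3).

**Entropy.** Set the spike weights to zero and round the slab weights to multiples of $n^{-5H}$. At depth $H$ there are at most $Q/(\tau H\log n)$ slab weights, each with at most $n^{8H}$ choices of position and value. So $\mathcal S(Q)$ has a $1/n$-net in supremum norm with log-cardinality at most $8Q/\tau+\log Q$.

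**Pilot functions.** We code $\mu^*$ by successive corrections, as in the entropy bounds of Kolmogorov and Tikhomirov (1961). For a dyadic cube $c$ of level $j$ with corner $z_c$, let $t_c$ be the Taylor polynomial of $\mu^*$ at $z_c$, of degree $\lceil\nu\rceil-1$.

Define polynomials $q_c$ recursively, starting from zero above the root. Expand $t_c-q_{\mathrm{parent}(c)}$ in the variable $2^j(z-z_c)$, round its coefficients to multiples of $2^{-\lceil j\nu\rceil}$, and add the result to $q_{\mathrm{parent}(c)}$. Then $t_c-q_c$ has coefficients at most $2^{-j\nu}$, so $|\mu^*-q_c|\le C2^{-j\nu}$ on $c$. The integers produced by the rounding are therefore bounded. They fit in a label of $b_0$ bits, with $b_0$ constant.

The *pilot of level $j$* is $f_0(x)=q_c(\bar z)$, where $c\ni z$ has level $j$ and $\bar z$ is $z$ truncated to $m$ digits. If $2^{jd}=O(N)$, then $\|f_0-\mu^*\|_\infty\le C2^{-j\nu}$. Applying Taylor's theorem to the gradient when $\nu>1$, the oscillation of $f_0-\mu^*$ on a cube of level $j'\ge j$ is at most

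$$C2^{-j\nu}2^{-(j'-j)\min(\nu,1)}+C/n.\tag{5}$$

Uniform labels spell out this pilot with probability at least $2^{-2b_02^{jd}}$.

A repair can evaluate the pilot from its labels. The value is a sum of $O(\log n)$ products of boundedly many $O(\log n)$-bit numbers. It has a Boolean circuit of depth $O(\log n)$ and polylogarithmic size, and the gates $(a+a'-1)_+$ and $1-a$ are ReLU units.

### A.2 Proof of Lemma 3.1

Given $\beta\in\mathcal S(Q)$ of depth $H$, put $H'=\lceil\sqrt\tau H\rceil$ and $H^+=H+H'+2$. Note that $H'\ge(\log n)^{3/2}$ and $H=O(N^{1/4})$. We construct a random network $\beta^+$ of depth $H^+$ that computes $f^\omega$, and then compare its law with the prior.

**Storing the labels.** Let $w$ and $q$ be the largest powers of two not exceeding $\frac14\log_2N$ and $H'/4$, respectively. At each level, list the labels in the order of the binary indices of the cubes. Cut the list into words, each consisting of $q$ digits of $w$ bits. The number of words is

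$$n_w\le 2b2^{Jd}/(wq)+J+1.\tag{6}$$

The word, digit and position that hold the label of the cube containing $z$ are linear functions of the binary digits of $z$.

Put $M=2^w+1$, and represent word $i$ by an independent uniform number $W_i\in[0,1)$. Call the words *valid* if none of their first $q+1$ base-$M$ digits equals $M-1$. Validity has probability $(1-1/M)^{(q+1)n_w}=e^{-o(N)}$. Given validity, the digits are independent and uniform on $\{0,\dots,2^w-1\}$, so the labels are uniform.

**Reading a word.** Let $k\le n$ be the integer address of the required word at a given level. For each word $i$ of that level, create the unit

$$v_i=\big(1-4(k-i-\tfrac12)_+-4(i-\tfrac12-k)_+\big)_+ .$$

Perturb its seven weights by independent uniform variables on $[-n^{-2},n^{-2}]$, and let $c_i$ be the perturbed outer bias. After the perturbation we still have, exactly, $v_i=c_i$ if $k=i$ and $v_i=0$ otherwise. Outgoing weights $W_i/c_i$ therefore produce exactly $W_k$.

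Call these eight weights per word *table weights*. Their joint density is at most $n^{14}$ per word.

**Decoding.** If $t\in[0,M)$ has fractional part at most $1-1/M$, then

$$\lfloor t\rfloor=\sum_{i=1}^{M-1}\big[(M(t-i)+1)_+-(M(t-i))_+\big].$$

Iterating $t\mapsto Mt-\lfloor Mt\rfloor$ extracts the digits $e_1,\dots,e_q$ of a valid word in $2q$ layers. Digit number $k'$ equals $\sum_i(e_i-M|k'-i|)_+$. Its bits are extracted in $O(\log n)$ further layers, and a Boolean circuit selects the label.

At the points of a regular design, the binary digits of $x$ are extracted in the same way, using ramps of slope $n^2$. Each such slope is spread over several layers, so that no weight exceeds $n$.

**Assembling.** Signals are carried between components by the identity $t=t_+-(-t)_+$. The components above, run in parallel over the levels and followed by the repair, fit in $H'$ layers of width $n$. Let the first $p$ units of layer $H'$ hold $T$.

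Place the slab weights of $\beta$, unchanged, on the next $H$ layers, with $T$ as their input. Since $r=o(n)$, each of these layers has six unused units, which carry $a^-$, $a^+$ and $S$. The old output unit becomes the hidden unit $v=(f(T)-a^-)_+$. Two more layers compute $S+a^-+v-(v-a^++a^-)_+$.

Call the new nonzero weights other than the table weights *pinned*. There are at most $(\log n)^{O(1)}H(M+H)$ of them. Perturb each by an independent uniform variable on $[-n^{-5H^+},n^{-5H^+}]$. Assign the table and pinned weights to the slab. Draw all remaining weights from the spike, conditioned to be bounded by $n^{-5H^+}$; the conditioning event has probability at least $1/2$. This defines $\beta^+$.

If the words are valid, two applications of (3) show that $\mu(\beta^+,\cdot)$ is within $2n^{-H}$ of $f^\omega$ at the design points. Their log-likelihoods then differ by at most one, so

$$E\big[e^{\ell(\mu(\beta^+,\cdot))}\mid\beta\big]\ge e^{-o(N)}E_\omega e^{\ell(f^\omega)}.\tag{7}$$

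**Comparing with the prior.** Partition $\mathcal S(Q)$ according to $H$ and the positions of the carrier units. There are $e^{o(N)}$ classes. Within a class, old and new weights occupy disjoint, known sets of positions. Hence $\beta^+$ determines the positions and values of the slab weights of $\beta$, and their slab densities cancel in the comparison.

The slab density is at least $n^{-2}$ on $[-2n,2n]$, and all factors $(1-\lambda)^{K-r}$ lie in $[1/2,1]$. The image of $\pi$ restricted to one class therefore has a log-density with respect to $\pi$ that is bounded, up to an additive constant, by the sum of three terms.

- The change of depth contributes
$$(H^+)^4-H^4+r\tau(H^+-H)\log n\le C(\sqrt\tau+\tau^2)Q,$$
because $H^+-H\le2\sqrt\tau H$.
- The table weights contribute
$$n_w(8\tau H^++30)\log n\le C(\sqrt\tau+\tau)b2^{Jd}+o(N),$$
by (6), $\tau H\ge1$ and $wq\ge c\sqrt\tau H\log n$.
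- The pinned weights contribute $O(H\log n)$ each, for a total of $N^{3/4}(\log n)^{O(1)}=o(N)$.

Integrate (7) over each class, apply this density bound, and sum over the classes. ∎

### A.3 Proof of Lemma 2.1

We follow the scheme of Ghosal, Ghosh and van der Vaart (2000), and allow $\tau>1$ for later use. Put $N_\tau=\max(1,\tau)^{2\nu/(2\nu+d)}N$. Choose $J$ with $2^{J(2\nu+d)}\asymp n/\max(1,\tau)$, and let $f_0$ be the pilot of level $J$. Except with probability $e^{-N}$,

$$\ell(f_0)\ge-|f_0-\mu^*|^2-N\ge-CN_\tau .$$

Apply Lemma 3.1 with $Q=H_0^4$ to the repair that has $a^-=a^+=0$ and evaluates the pilot from the labels. Together with (4), this gives

$$Z\ge e^{-C_0N_\tau}.\tag{8}$$

Now fix $Q=2(C_0+3)N_\tau$. Since $Ee^{\ell(f)}=1$, (4) and Markov's inequality give $\int_{\mathcal S(Q)^c}e^\ell d\pi\le e^{-(C_0+1)N_\tau}$, except with probability $e^{-N}$. A Gaussian union bound over the net of Section A.1 gives, except with probability $Ce^{-N_\tau/\tau}$,

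$$|\xi|\le2\sqrt n,\qquad\langle\xi,g\rangle\le C\sqrt{N_\tau/\tau}\,(|g|+1)\quad\text{on }\mathcal S(Q).\tag{9}$$

Let $R^2=C(N_\tau+N_\tau/\tau)$ with $C$ large, and put $\mathcal G=\mathcal S(Q)\cap\{|g|\le R\}$. By (9), $\ell\le-|g|^2/4$ on $\mathcal S(Q)\setminus\mathcal G$ and on $\{|g|>n\}$. Thus, on an event $\mathcal E$ of probability $1-O(\log n/n)$, the design is regular, (8) and (9) hold, and

$$\Pi\big[(1+|g|^2)1_{\mathcal G^c}\big]\le e^{-N/2}.\tag{10}$$

For all data, nonnegativity of $\mathrm{KL}(\Pi\|\pi)$ and (4) give

$$\Pi[|y-f|^2]\le-2\log\int e^{-|y-f|^2/2}d\pi\le C+2|y|^2 .$$

Hence $\Pi[|g|^2]\le C(n+|\xi|^2)$, and

$$E\big[(\Pi[|g|^2]+|\xi|^2)1_{\mathcal E^c}\big]=O(\log n).\tag{11}$$

For $\tau\le1$ we have $R^2\le CN/\tau$, so (10) and (11) prove the lemma. ∎

### A.4 Proof of Theorem 3.1

Let $\tau\le1$, work on $\mathcal E$, and consider only networks in $\mathcal G$. These satisfy $|f(x_i)|\le n$, so the output $(T,a^-,a^+,S)=(x,-n,n,0)$ leaves them unchanged at the design points. Every repair below uses this output outside $U$.

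Call a data-dependent set $\mathcal B\subseteq\mathcal G$ *improvable* if its members have repairs with

$$E_\omega e^{\ell_U(f^\omega)}\ge e^{\ell_U(f)+\kappa N},$$

where $\kappa>0$, $b$ and the bound on $2^{Jd}/N$ do not depend on $\tau$. By Lemma 3.1, an improvable set has posterior mass at most $e^{-\kappa N/2}$ once $\tau$ is small enough.

**Step 1: reduction.** Replace $f$ on $U$ by a pilot of level $J$, where $2^{Jd}\asymp N$. Except with probability $e^{-N}$, this gives $E_\omega e^{\ell_U(f^\omega)}\ge e^{-CN}$. So $\{\ell_U\le-C_1N\}$ is improvable for some $C_1$. With $A=C_1/\delta$, it remains to treat the networks that satisfy

$$|g|_U^2\le AN,\qquad\ell_U(f)\le-\delta N.\tag{12}$$

**Step 2: cells and constants.** Put $C'=C_0+2$, and fix $\theta\in(0,\delta/24]$ with $5\theta(\sqrt{2C'}+\sqrt A+5\theta)\le\delta/8$. We use levels $J_0<J_1<J_2$, each at a bounded distance from $d^{-1}\log_2N$, and write $D_j=2^{J_jd}$.

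Choose $J_0$ with $2b_0D_0\le\theta N$. The pilot $f_0$ of this level satisfies $\|f_0-\mu^*\|_\infty\le A_0\epsilon_n$ for a constant $A_0$. By (5), we can choose $J_1$ so that $f_0-\mu^*$ oscillates by at most $\theta\epsilon_n$ on each cube of level $J_1$. The level $J_2$ is chosen last, in Step 5.

A nonempty set $\{x\in U:z\in c\}$ is called a *block*, a *cell* or a *subcell* when the cube $c$ has level $\lceil\log\log n\rceil$, $J_1$ or $J_2$, respectively. There are polylogarithmically many blocks, so a repair may store separate constants for each.

By A.1, cells in the same block have equal probabilities up to a factor $1+o(1)$. After translation, their conditional input laws are within $o(1)$ in total variation. By Chernoff's inequality, we may assume that all subcell counts are $1+o(1)$ times their means. Then the cell counts satisfy $n_c\asymp n/D_1$, and the subcell counts satisfy $n_e\le C_2n/D_2$.

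Call a cell *heavy* if $\sum_{x_i\in c}g(x_i)^2>K^2$, and *light* otherwise. Under (12), at most $AN/K^2$ cells are heavy. Choose an integer $b_1$, and then $K$, so large that:

- $A/K\le\theta$ and $D_1E(\xi_1^2-K)_+\le\theta N/2$;
- $2^{-b_1AN/K^2}(1-2^{-b_1})^{D_1}\ge e^{-\theta N}$;
- any $AN/K^2$ cells contain at most $\theta^2n/A_0^2$ design points.

Let $\bar g$ equal the empirical cell mean of $g$ on light cells, and zero elsewhere. Put $\bar\ell=\langle\xi,\bar g\rangle-|\bar g|^2/2$.

**Step 3: the case $\bar\ell\le-\delta N/2$.** Let $D\le D_1$ be the number of cells, and put

$$\xi_c=n_c^{-1/2}\sum_{x_i\in c}\xi_i,\qquad r_c=n_c^{-1/2}\sum_{x_i\in c}(y_i-f(x_i)).$$

By Chebyshev's inequality, with probability $1-O(1/N)$ we have $\sum_c\min(\xi_c^2,K)\ge D-\theta N$ and $\sum_c\xi_c^4\le4D$. On this event, for all the networks in question,

$$\sum_{\rm light}r_c^2=\sum_{\rm light}\xi_c^2-2\bar\ell\ge D+(\delta-2\theta)N,\qquad\sum_{\rm light}r_c^4\le8(4+K^4)D .$$

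On each cell $c$, add the constant $\pm s/\sqrt{n_{c'}}$ with an independent sign, where $c'$ is the first cell in the block of $c$. With $s_c=s\sqrt{n_c/n_{c'}}=s(1+o(1))$,

$$\log E_\omega e^{\ell_U(f^\omega)}-\ell_U(f)=\sum_c\Big(\log\cosh(s_cr_c)-\frac{s_c^2}2\Big)\ge\frac{s^2\delta N}4-8s^4(4+K^4)D_1 .$$

Here we used $\log\cosh t\ge t^2/2-t^4/12$ on light cells and $\log\cosh t\ge0$ on heavy cells. For a small constant $s$, the right side is at least $\kappa N$. These networks form an improvable set.

**Step 4: sampled cell means.** Fix a network $f$. Let $h$ be $f-f_0$ clipped to $[-\Lambda\epsilon_n,\Lambda\epsilon_n]$, where $\Lambda\ge2A_0$. Let $h_c^{\rm emp}$ and $h_c^{\rm pop}$ be the empirical and population means of $h$ on the cell $c$.

Pointwise,

$$|f-f_0-h|\le(|g|-\Lambda\epsilon_n/2)_+\le g^2/(\Lambda\epsilon_n).$$

On a light cell, $h_c^{\rm emp}$ therefore differs from the empirical mean of $f-f_0$ by at most $K^2/(n_c\Lambda\epsilon_n)$. Since $n_c\epsilon_n^2$ is bounded below, we can choose $\Lambda$ so that this is at most $\theta\epsilon_n$.

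Given the cell memberships of the inputs, the variables $\sqrt{n_c}(h_c^{\rm emp}-h_c^{\rm pop})/(\Lambda\epsilon_n)$ are independent and 1-sub-Gaussian. Hence

$$\sum_cn_c(h_c^{\rm emp}-h_c^{\rm pop})^2\le\theta^2N,\tag{13}$$

except with probability $2^{D_1/2}e^{-\theta^2n/(4\Lambda^2)}\le e^{-C'N}$.

For each block, draw $k$ independent points from the conditional input law of its first cell, and translate them to its other cells. Let $\tilde h_c$ be the mean of $h$ over the $k$ points in $c$. Its mean squared distance from $h_c^{\rm pop}$ is at most $\Lambda^2\epsilon_n^2(1/k+o(1))$. So, for a large power of two $k$, some choice of points satisfies $\sum_cn_c(\tilde h_c-h_c^{\rm pop})^2<\theta^2N$. Fix such a choice, with rational coordinates so that it is measurable. It depends on $f$ and the design, but not on $\xi$.

Let $\tilde f=f_0+\tilde h_c$ on light cells and $\tilde f=f_0$ on heavy cells, and put $\tilde g=\tilde f-\mu^*$ on $U$. The difference $\tilde g-\bar g$ is a sum of five terms:

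1. the oscillation of $f_0-\mu^*$ within light cells;
2. the clipping error;
3. the difference $h^{\rm pop}-h^{\rm emp}$;
4. the difference $\tilde h-h^{\rm pop}$;
5. the function $f_0-\mu^*$ on heavy cells.

Each has norm at most $\theta\sqrt N$, so $|\tilde g-\bar g|_U\le5\theta\sqrt N$. Also $|\bar g|\le\sqrt{AN}$. A Gaussian tail bound and the choice of $\theta$ give

$$\ell_U(\tilde f)\ge\bar\ell-\delta N/8,\tag{14}$$

except with probability $e^{-C'N}$.

**Step 5: the second repair.** The labels of levels at most $J_0$ specify a pilot. A cell is *flagged* if the first $b_1$ bits of its label vanish. The label of each subcell selects a point $T$ uniformly among the $k$ points of its cell.

The repair returns the pilot on flagged cells. On the other cells it uses $a^\pm=f_0(T)\pm\Lambda\epsilon_n$ and $S=f_0(x)-f_0(T)$, with $f_0$ read from the labels. It thus returns $f_0(x)+h(T)$. This is allowed by Definition 3.1, because $T$ and $x$ lie in the same cell and the remaining digits of $T$ are stored constants.

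With $\omega$-probability at least $e^{-2\theta N}$, the pilot is correct and the flagged cells are exactly the heavy ones. In that case $f^\omega=\tilde f+\chi_e$ on each subcell $e$. The $\chi_e$ are independent centered random constants bounded by $2\Lambda\epsilon_n$, and they vanish on heavy cells. Therefore

$$E_\omega e^{\ell_U(f^\omega)}\ge e^{-2\theta N+\ell_U(\tilde f)}\prod_eX_e,\qquad X_e=E_\chi\exp\Big\{\chi_e\sum_{x_i\in e}(\xi_i-\tilde g(x_i))-\frac{n_e\chi_e^2}2\Big\}.\tag{15}$$

We show that the product is not small. Put $\vartheta=4C_2\Lambda^2N/D_2$, which is small when $J_2$ is large, and put $G_e=\sum_{x_i\in e}\tilde g(x_i)$. Since $|\tilde g(x_i)|\le2\Lambda\epsilon_n$, both $n_e\chi_e^2$ and $|\chi_eG_e|$ are at most $\vartheta$.

Jensen's inequality gives $X_e\ge e^{-\vartheta/2}\ge1/2$ and $E_\xi X_e=E_\chi e^{-\chi_eG_e}\ge1$. With an independent copy $\chi'_e$,

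$$E_\xi X_e^2=E_{\chi,\chi'}\exp\{n_e\chi_e\chi_e'-(\chi_e+\chi_e')G_e\}\le1+9\vartheta^2,$$

because the exponent is centered and bounded by $3\vartheta$. Thus $E_\xi(X_e-1)^2\le9\vartheta^2$.

Let $a=(C'+1)/\theta$. For $X\ge1/2$ we have $X^{-a}\le1-a(X-1)+C_a(X-1)^2$, so $E_\xi X_e^{-a}\le1+9C_a\vartheta^2$. The ratio $\vartheta^2D_2/N$ is proportional to $N/D_2$, so we can choose $J_2$ with $9C_a\vartheta^2D_2\le N$. The $X_e$ are independent given the design, and Markov's inequality yields

$$\prod_eX_e\ge e^{-\theta N},\tag{16}$$

except with probability $e^{-C'N}$.

Suppose that $f$ satisfies (12), (13), (14), (16) and $\bar\ell>-\delta N/2$. Then (15) gives

$$E_\omega e^{\ell_U(f^\omega)}\ge e^{-3\theta N-5\delta N/8}\ge e^{-3\delta N/4}\ge e^{\ell_U(f)+\delta N/4}.$$

These networks also form an improvable set.

**Step 6: exceptional networks.** Let $\mathcal A_f$ be the event that the counts are as in Step 2, that $|g|_U^2\le AN$, and that one of (13), (14), (16) fails. For each fixed $f$, we have $P(\mathcal A_f)\le3e^{-C'N}$. This event does not involve the errors outside $U$. Integrating those errors first,

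$$E\int1_{\mathcal A_f}\,1\{\ell_U(f)\le0\}\,e^{\ell(f)}\,d\pi\le\int P(\mathcal A_f)\,d\pi\le3e^{-C'N}.$$

By (8) and Markov's inequality, the corresponding networks have posterior mass at most $e^{-N}$, except with probability $3e^{-N}$. Together with (10) and the three improvable sets, this proves the theorem. ∎

### A.5 Proof of Lemma 3.2

Put $u(\xi)=\log\int e^\ell d\pi_0$. Then $\nabla u=\hat g$, and $\Sigma=\nabla^2u$ is the posterior covariance, with trace $v\le R^2$. Let $\mathcal L=\Delta-\xi\cdot\nabla$ be the Ornstein–Uhlenbeck generator, so that $\mathcal Lu=v-\langle\xi,\hat g\rangle$. With $M=\Pi[|g|^2]=|\hat g|^2+v$,

$$Y:=\Pi[-2\ell-\delta|g|^2]=2|\hat g|^2-(1+\delta)M+2\mathcal Lu.\tag{17}$$

We have $E\mathcal Lu=0$ and $E(\mathcal Lu)^2=E|\hat g|^2+E\|\Sigma\|_F^2\le2R^4$. By Cauchy–Schwarz, $E(Y-s)_+\le C\sqrt\zeta R^2$. Taking expectations in (17) proves (i).

For (ii), let $(\xi_t)$ be the stationary Ornstein–Uhlenbeck process with $\xi_0=\xi$, and let $P_t$ be its semigroup. The Hermite expansion gives, for $t'\le t$,

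$$E|\nabla P_th|^2\le\frac{Eh^2}t,\qquad E(\mathcal LP_th)^2\le\frac{E|\nabla h|^2}t,\qquad E(h(\xi_t)-h(\xi))^2\le2tE|\nabla h|^2,\tag{18}$$

$$E(P_{t'}h-P_th)^2\le E(P_{t'}h)^2-E(P_th)^2.\tag{19}$$

**Choice of time.** Let $k\ge2$ be the largest integer with $k(k^{4^k}+1)\le\log(1/\alpha)$. If there is none, (ii) holds with $\eta_0(\alpha)=1$. Put $L_j=k^{4^j}$ and $t_j=L_j/R^2\le1$ for $0\le j\le k$. By (19) and telescoping, some $j<k$ satisfies

$$E|P_{t_j}\hat g-P_{t_{j+1}}\hat g|^2\le R^2/k.\tag{20}$$

Write $t'=t_j$, $t=t_{j+1}$, $L=L_{j+1}=L_j^4$, $\bar g=P_t\hat g$ and $\bar M=P_tM$. By (18), both $E\|\nabla\bar g\|_F^2$ and $E(\mathcal LP_tu)^2$ are at most $R^4/L$.

**The averaged fit.** Apply $P_t$ to (17) and use Jensen's inequality. This gives

$$2|\bar g|^2\le(1+\delta)\bar M+s+e_1,\qquad E|e_1|\le C(\sqrt\zeta+k^{-1/2})R^2.\tag{21}$$

**The perturbed posterior stays in the ball.** Let $\Pi_t$ be the posterior for the noise $\xi_t$. Then

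$$\mathrm{KL}(\Pi_t\|\Pi)=\langle\xi_t-\xi,\hat g(\xi_t)\rangle-u(\xi_t)+u(\xi),$$

and its expectation is $(1-e^{-t})Ev\le L$. Any set of $\Pi$-mass at most $\alpha$ has $\Pi_t$-mass at most $(\mathrm{KL}(\Pi_t\|\Pi)+1)/\log(1/\alpha)$. So the complement of the credible ball of $\Pi$ has expected $\Pi_t$-mass at most $1/k$. Consequently,

$$W:=E\big[\Pi_t[|g-\hat g(\xi)|^2]\mid\xi\big]=\bar M-2\langle\bar g,\hat g\rangle+|\hat g|^2\le\rho^2+e_2,\qquad E|e_2|\le4R^2/k.\tag{22}$$

**The cross term.** We claim that $e_3=2\langle\bar g,\hat g-\bar g\rangle$ satisfies $E|e_3|\le CR^2/\sqrt k$.

Put $X=\langle\bar g,\hat g\rangle$, so that $|X|\le R^2$ and $\nabla X=\Sigma\bar g+(\nabla\bar g)\hat g$. Since $\bar g=e^t\nabla P_tu$, integration by parts gives

$$E\langle\bar g,\nabla X\rangle=-e^tE[X\,\mathcal LP_tu]\le CR^4/\sqrt L .$$

Also $E|\langle\bar g,(\nabla\bar g)\hat g\rangle|\le R^4/\sqrt L$. Hence $E\langle\bar g,\Sigma\bar g\rangle\le CR^4/\sqrt L$. Since $0\preceq\Sigma\preceq R^2I$, it follows that $E|\nabla X|^2\le CR^6/\sqrt L$.

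Now

$$\langle\bar g(\xi),\hat g(\xi_{t'})-\hat g(\xi)\rangle=X(\xi_{t'})-X(\xi)-\langle\bar g(\xi_{t'})-\bar g(\xi),\hat g(\xi_{t'})\rangle .$$

By (18), the right side has second moment at most $CR^4L_j/\sqrt L\le CR^4/k$. Conditioning on $\xi$ gives the same bound for $\langle\bar g,P_{t'}\hat g-\hat g\rangle$. Together with (20), this proves the claim.

**Conclusion.** By (21) and (22),

$$|\hat g|^2=W-\bar M+2|\bar g|^2+e_3\le W+\delta\bar M+s+e_1+e_3 .$$

Since $\bar M\le2W+2|\hat g|^2$, we obtain

$$(1-2\delta)|\hat g|^2\le(1+2\delta)(\rho^2+e_2)+s+e_1+e_3 .$$

This proves (ii) with $\eta_0(\alpha)=C/\sqrt k$. ∎

### A.6 Proof of Theorems 2.1 and 2.2

Let $\tau\le1$, and take $R^2\asymp N/\tau$ as in Section A.3. For a regular design, let $\tilde\Pi$ be the posterior conditioned on $|g|\le R$. Condition on the design and on the errors outside $U$. The law of $(g(x_i))_{x_i\in U}$ under $\tilde\Pi$ then has the form in Lemma 3.2, with the likelihood outside $U$ absorbed into $\pi_0$.

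Fix a small $\delta'>0$, and apply Theorem 3.1 with $\delta'/2$. On $\mathcal E$ we have $|\ell_U|\le n^2$ on the support of $\tilde\Pi$. Therefore, with probability $1-O(n^{-c})$,

$$\tilde\Pi\big[-2\ell_U-\delta'|g|_U^2\big]\le2\delta'N .$$

Apply Lemma 3.2 with $\delta'$, $s=2\delta'N$ and level $2\alpha$, and average over the conditioning. Since $R^2\le CN\log n$, the term $E\sqrt\zeta\,R^2$ is $o(N)$.

By (10), on $\mathcal E$ the means and total variances under $\tilde\Pi$ and $\Pi$ differ by $o(1)$. Also, the radius of $\tilde\Pi$ at level $2\alpha$ is at most $\sqrt n\,\hat\rho_U(\alpha)+1$. Part (i) of the lemma and (11) now give Theorem 2.2(i), once $\delta'$ is small enough.

Put $\eta(\alpha)=\eta_0(2\alpha)$. By part (ii) of the lemma and Markov's inequality, except with probability $C\eta(\alpha)/\tau+o(1)$,

$$(1-2\delta')\|\hat\mu-\mu^*\|_U^2\le(1+2\delta')\hat\rho_U(\alpha)^2+4\delta'\epsilon_n^2 .$$

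If $\|\hat\mu-\mu^*\|_U>\delta\epsilon_n$, the last term is at most $(4\delta'/\delta^2)\|\hat\mu-\mu^*\|_U^2$. Choosing $\delta'$ small in terms of $\delta$ proves Theorem 2.1.

For Theorem 2.2(ii), put $V=nE\hat V_U$ and $G=E|\hat\mu-\mu^*|^2$. Stein's identity gives $V=E\,\Pi[\langle\xi,g\rangle]$. By (9), (10) and (11),

$$V\le C\sqrt{N_\tau/\tau}\,\big(\sqrt{V+G}+1\big)+O(\log n).$$

Divide by $V+G\ge c_1N$, and use $N_\tau/\tau=\tau^{-d/(2\nu+d)}N$. ∎

### A.7 Proof of Corollary 2.1

Since $\nu$ is not an integer, all the functions in the corollary lie in one class $\mathcal F$. By Theorem 2.1, it suffices to find $c>0$, independent of the estimator, such that $P_{\mu^*}(\|\hat\mu-\mu^*\|_U\le c\epsilon_n)\to0$ for almost all signs.

Let $j$ be the smallest level with $n2^{-2j\nu}\le D/16$, where $D=2^{jd}$. Put $\phi_k=\phi(2^jz-k)$, and let $\mu'$ be $\mu^*$ with level $j$ removed. Guess $s_{jk}$ by the sign of $\langle\hat\mu-\mu',\phi_k\rangle$.

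If the data came from $\mu'$, the guesses would be independent of the signs at level $j$. Fewer than $D/4$ of them would then be wrong with probability at most $e^{-D/8}$. The likelihood ratio of $\mu^*$ to $\mu'$ has second moment at most $e^{D/16}$. By Cauchy–Schwarz, the same event has probability at most $e^{-D/32}$ under the true joint law of signs and data. This is summable in $n$, so its conditional probability tends to zero for almost all signs.

Each wrong guess contributes at least $2^{-2j\nu}|\phi_k|^2$ to $|\hat\mu-\mu^*|^2$. With probability tending to one, $|\phi_k|^2\ge c'n/D$ for all $k$. Hence $\|\hat\mu-\mu^*\|_U^2\ge c'2^{-2j\nu}/4>c^2\epsilon_n^2$ with probability tending to one. ∎
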